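\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large A Short Proof of Cube Root Asymptotics for the\\
Two-Stage Maximum Score Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorems of Chen, Lee and Sung on
maximum score estimation with a nonparametrically estimated regressor. The
estimator is consistent, converges at the cube root rate and, when the first
stage is accurate enough, has the same limit law as the estimator that uses
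the true regressor. The proof merges the errors of the two stages into one
shift of the decision threshold. A scalar integral and one maximal
inequality, proved here from Bernstein's inequality, then yield both the rate
and the limit law. The argument also shows that the two estimators differ by
$o_p(N^{-1/3})$.
\end{abstract}

\section{Introduction}

This paper simplifies the asymptotic theory of maximum score estimation when
some regressors come from a nonparametric first stage. The problem arises in
the choice model of Ahn and Manski (1993), where an agent acts on conditional
expectations that the researcher has to estimate. Chen, Lee and Sung (2013,
2014), henceforth CLS, proposed inserting these estimates into the score of
Manski (1975, 1985). Their main conclusion is that a first stage error of
order $N^{-1/3}$ in a H\"older norm preserves the cube root rate found by Kim
and Pollard (1990), and that an error of smaller order preserves the limit
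law as well.\footnote{Numbered statements and proofs of CLS refer to the
version dated 1 December 2013. We have not compared the proofs in the journal
version.}

Several general theories treat related problems. Lee and Pun (2006) studied
nonstandard M-estimators with parametric nuisance components. Seo and Otsu
(2018, Theorem 2) showed that a vector of nuisance parameters estimated at a
faster rate has a negligible effect on a cube root estimator. Delsol and Van
Keilegom (2020) allowed infinite dimensional nuisance parameters under high
level conditions, which have to be verified for each model. Gao and Xu (2022)
analyzed a different two-stage estimator, whose first stage multiplies the
indicator function rather than entering it. The proof of CLS is the only one
we know under their primitive conditions.

That proof keeps the two parameters separate and runs through nine lemmas.
These include a general rate theorem for two-stage M-estimators, a joint
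expansion with a cross term, and envelope and bracketing calculations for two
classes of functions. It also calls on Vapnik--\v{C}ervonenkis theory, the
bracketing maximal inequality and the main theorem of Kim and Pollard (1990).

Our starting point is that the score depends on the two parameters only
through the amount $h$ by which they shift the true index. As a process in
$h$, the score needs two lemmas. Its mean is an integral over an interval of
length $|h|$ (Lemma \ref{lem:mean}). Its fluctuations are controlled by a
short chain of finite approximations, because each indicator is monotone in
$h$ (Lemma \ref{lem:noise}). The second lemma gives the rate when read at its
coarsest scale. At fine scales it gives both the negligibility of the first
stage and the tightness of the score process. None of the results listed in
the previous paragraph is used, and the infeasible estimator is covered as
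the case of zero first stage error. Apart from the classical limit theorems,
we quote five general facts, each stated where it is needed.

The ingredients are not new; the contribution is their arrangement. Indexing
sets by a smooth boundary function is familiar from Dudley (1974) and Mammen
and Tsybakov (1999). The proof of Lemma \ref{lem:noise} is the standard
chaining argument for bounded functions with a bracket at the last step; see
Dudley (1978) and Birg\'e and Massart (1993). The passage from a maximal
inequality to a rate follows the idea of Kim and Pollard (1990, Lemma 4.1).
Removing an estimated parameter by equicontinuity in both parameters jointly
is the method of van der Vaart and Wellner (2007) and Seo and Otsu (2018).
The consistency proof is a compactness argument in the manner of Wald (1949).

Section 2 describes the model and the estimator. Section 3 lists the
assumptions and the three theorems, and Section 4 concludes. The Appendices
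contain the complete proofs.

\section{The Binary Choice Model and the Two-Stage Estimator}

A binary decision $d$ is generated by
\begin{equation}\label{model}
d=1\{w'\beta>\varepsilon\},\qquad w\equiv(z,G(x)),\qquad
\beta\equiv(\beta_1,\beta_2)\in\R^k\times\R^p .
\end{equation}
The covariates $z\in\R^k$ and $x\in\R^q$ are observed, the shock
$\varepsilon$ is not, and the function $G$ is unknown. In the Ahn--Manski
model, $G(x)=E(y|x,d=1)-E(y|x,d=0)$ for an outcome $y\in\R^p$, but this form
plays no role below.

We have $N$ independent copies $(d_i,z_i,x_i)$ of $(d,z,x)$ and an estimator
$\wh G$ of $G$, which may depend on the same sample in any way. Fix a compact
convex subset $\cX$ of the support of $x$, and let $\tau\equiv1\{x\in\cX\}$.
The score of a vector $b=(b_1,b_2)$ and a function $\gamma$ is
\begin{equation}\label{score}
S_N(b,\gamma)\equiv\frac1N\sum_{i=1}^N\tau_i(2d_i-1)\,
1\{z_i'b_1+\gamma(x_i)'b_2>0\}.
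\end{equation}
The two-stage estimator $\wh\beta$ is any maximizer of $S_N(\cdot,\wh G)$
over the parameter space $\Theta$. The infeasible estimator $\wh\beta_G$ is
any maximizer of $S_N(\cdot,G)$ over $\Theta$. Where measurability is in
doubt, probabilities and expectations are outer ones.

\section{Consistency, Convergence Rate and Limit Distribution}

Separate the first coordinate by writing $z=(z_1,\wt z)$, $w=(z_1,\wt w)$,
$b=(b_{1,1},\wt b)$ and $\beta=(\beta_{1,1},\wt\beta)$. Put
$\xi\equiv(\wt z,x)$, so that $\wt w$ and $\tau$ are functions of $\xi$. Let
$|\cdot|$ be the Euclidean norm, and let $\|\gamma\|_\infty$ be the Euclidean
norm of the vector with entries $\sup_{\cX}|\gamma_j|$. The conditions below
carry the labels they have in CLS.

\begin{assumption}\label{as:1}\leavevmode
\begin{itemize}
\item[\textbf{C1.}] $\beta\in\Theta=\{-1,1\}\times\Upsilon$, where
$\Upsilon\subset\R^{k+p-1}$ is compact and has $\wt\beta$ in its interior.
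\item[\textbf{C2.}] (a) No proper linear subspace of $\R^{k+p}$ contains the
support of $w$. (c) For almost every $\xi$, the variable $z_1$ has a
conditional Lebesgue density $g_1(\cdot|\xi)$ that is positive on $\R$.
\item[\textbf{C3.}] $\mathrm{Med}(\varepsilon|z,x)=0$ almost surely.
\item[\textbf{C5.}] $\|\wh G-G\|_\infty=o_p(1)$.
\end{itemize}
\end{assumption}

For Theorem \ref{th:1} we read C3 as saying that zero is the only conditional
median. We read C2(a) as referring to the observations that survive trimming,
that is, to the law of $w$ given $\tau=1$, with $P(\tau=1)>0$. These
conventions are implicit when CLS apply Manski's identification lemma to the
trimmed score. Some such reading is necessary: if $G$ vanishes on $\cX$, for
instance, then $S_N(b,G)$ does not depend on $b_2$. Theorems \ref{th:2} and
\ref{th:3} need neither convention.

\begin{theorem}[Consistency]\label{th:1}
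Under Assumption \ref{as:1}, $\wh\beta\to\beta$ in probability.
\end{theorem}

Let $F_\varepsilon(\cdot|z,x)$ be the conditional distribution function of
$\varepsilon$, and let $p_1(z_1,\xi)\equiv\partial P(d=1|z,x)/\partial z_1$.
The index $w'\beta$ vanishes at $z_1^*\equiv-\wt w'\wt\beta/\beta_{1,1}$.
Define
\[
V\equiv\beta_{1,1}E\big[\tau\,p_1(z_1^*,\xi)\,g_1(z_1^*|\xi)\,\wt w\wt w'\big],
\qquad
\sigma^2(t)\equiv E\big[\tau\,g_1(z_1^*|\xi)\,|\wt w't|\big]
\]
for $t\in\R^{k+p-1}$. With $\underline\alpha$ the largest integer strictly
below $\alpha$, the H\"older norm of a function $e:\cX\to\R$ is
\[
\|e\|_\alpha\equiv\max_D\sup_x|De(x)|
+\max_D\sup_{x\ne\bar x}
\frac{|De(x)-De(\bar x)|}{|x-\bar x|^{\alpha-\underline\alpha}},
\]
where $D$ ranges over the partial derivatives of orders
$0,\dots,\underline\alpha$. For vector valued $\gamma$, put
$\|\gamma\|_{\alpha,p}\equiv(\sum_j\|\gamma_j\|_\alpha^2)^{1/2}$.

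\begin{assumption}\label{as:2}\leavevmode
\begin{itemize}
\item[\textbf{C6.}] $\wt z$ has bounded support.
\item[\textbf{C7.}] For almost every $\xi$, the partial derivatives of orders
$0$, $1$ and $2$ of $z_1\mapsto g_1(z_1|\xi)$ and of
$(v,z_1)\mapsto F_\varepsilon(v|z,x)$ exist everywhere and are bounded in
absolute value by a constant $\overline B$ that does not depend on $\xi$.
\item[\textbf{C9.}] $t'Vt>0$ for every $t\neq0$.
\item[\textbf{C10.}] $\|G\|_{\alpha,p}<\infty$, where $\alpha>q$.
\item[\textbf{C11.}] $\|\wh G-G\|_{\alpha,p}=O_p(\varepsilon_N)$ for
constants $0<\varepsilon_N\le N^{-1/3}$.
\end{itemize}
\end{assumption}

CLS impose three further conditions: $0<P(d=1|w)<1$ (C2(b)), a uniform
Lipschitz bound on the distribution function of $w'b$ (C4), and finite third
moments of $\wt w$ (C8). We do not use them.

\begin{theorem}[Rate of Convergence]\label{th:2}
Under Assumptions \ref{as:1} and \ref{as:2},
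$|\wh\beta-\beta|=O_p(N^{-1/3})$.
\end{theorem}

The last theorem contains Theorem 3 of CLS, which states that the two
estimators have the same limit law.

\begin{theorem}[Asymptotic Distribution]\label{th:3}
Let Assumptions \ref{as:1} and \ref{as:2} hold with
$\varepsilon_N=o(N^{-1/3})$. There is a centered Gaussian process $W$ on
$\R^{k+p-1}$ with continuous paths, $W(0)=0$ and
$\Var[W(s)-W(t)]=\sigma^2(s-t)$. Almost surely, $W(t)-t'Vt$ has a unique
maximizer $T$. Both $N^{1/3}(\wh\beta-\beta)$ and
$N^{1/3}(\wh\beta_G-\beta)$ converge in distribution to $(0,T)$, and
\[
\wh\beta-\wh\beta_G=o_p(N^{-1/3}).
\]
\end{theorem}

Our proof also avoids a gap in the 2013 proof of this theorem. Lemma 8 of CLS
concerns the double difference of the summand in \eqref{score}, taken between
$b$ and $\beta$ and between $\gamma$ and $G$. It asserts that this difference
vanishes unless $|w'\beta|$ is at most a constant times the \emph{smaller} of
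the radii within which $b$ and $\gamma$ vary. Its proof accounts for the
values $\pm2$ but not for $\pm1$, and the assertion fails in general. When
the radius for $b$ is much the larger, an observation with $|w'\beta|$ of
that order can be placed on the boundary $w'b=0$. An arbitrarily small change
in $\gamma$ can then alter its indicator at $b$ and leave its indicator at
$\beta$ unchanged. Lemma \ref{lem:noise} below requires no envelope of this
kind.

\section{Conclusions}

The rate and the limit law of the two-stage maximum score estimator both
follow from one bound on the score, viewed as a function of the threshold
shift. The smoothness of the first stage error enters that bound only through
a covering number, and the condition $\alpha>q$ serves only to make a
geometric series converge.

\appendix

\section{Proof of Consistency}\label{app:A}

Put $u\equiv w'\beta$ and $K\equiv\max_{b\in\Theta}|b_2|$. Since
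$|\beta_{1,1}|=1$, we may use $(u,\xi)$ as coordinates in place of $(z,x)$.
Let $f(u|\xi)$ be the conditional density of $u$, which is positive by C2(c),
and let $\pi(u,\xi)\equiv P(d=1|u,\xi)$.

\begin{proof}[Proof of Theorem \ref{th:1}]
Let $S(b)\equiv ES_N(b,G)$. As $\Theta$ is compact, it suffices to show that
$S$ is continuous, that $\sup_b|S_N(b,\wh G)-S(b)|=o_p(1)$, and that $\beta$
is the only maximizer of $S$.

If $b,c\in\Theta$, $|b-c|\le\eta$ and $\|\gamma-G\|_\infty\le\eta$, then
\[
|S_N(b,\gamma)-S_N(c,G)|\le\frac1N\sum_{i=1}^N
1\{|w_i'c|\le\eta(|w_i|+K)\}.
\]
The mean of the right side bounds $|S(b)-S(c)|$, and it decreases to
$P(w'c=0)=0$ as $\eta\downarrow0$. So $S$ is continuous. Given $\epsilon>0$,
choose for each $c$ a radius $\eta$ that makes this mean less than
$\epsilon$, and cover $\Theta$ by finitely many of the resulting balls. By C5
and the law of large numbers, $\sup_b|S_N(b,\wh G)-S(b)|\le3\epsilon$ with
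probability tending to one.

Call $\xi$ \emph{informative} if $\tau=1$ and $\pi(u,\xi)\ne1/2$ for almost
all $u$ in some neighborhood of zero. Because the median is unique, almost
every $\xi$ with $\tau=1$ is informative, and C2(a) gives
\begin{equation}\label{id}
P(\xi\text{ is informative and }\wt w't\ne0)>0\qquad\text{for all }t\ne0 .
\end{equation}
This is the only use of the two conventions of Section 3. By C3,
$(2\pi-1)u\ge0$, so
\[
S(\beta)-S(b)=E\big[\tau\,|2\pi-1|\,|1\{u>0\}-1\{w'b>0\}|\big].
\]
Fix $\xi$. If $b_{1,1}=\beta_{1,1}$, the two indicators differ for $u$
strictly between $0$ and $-\wt w'(\wt b-\wt\beta)$. If
$b_{1,1}=-\beta_{1,1}$, they differ for all $u>0$ or for all $u<0$. Since
$f>0$, \eqref{id} shows in both cases that $S(b)<S(\beta)$ for $b\ne\beta$.
\end{proof}

\section{Lemmas on the Score as a Function of the Threshold Shift}

Assumptions \ref{as:1} and \ref{as:2} are in force from now on. Write
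\[
\delta\equiv N^{-1/3},\qquad\rho\equiv q/\alpha<1 .
\]
The symbol $\lesssim$ hides constants that depend only on the model. For a
function $h(\xi)$, let $\|h\|$ be the supremum of $|h|$ over $x\in\cX$ and
$\wt z$ in its support. For measurable $h$ with $\|h\|<\infty$, define
\[
m_h\equiv\tau(2d-1)\big[1\{u+\delta h(\xi)>0\}-1\{u>0\}\big],\qquad
Z_N(h)\equiv\delta\sum_{i=1}^N m_h(d_i,u_i,\xi_i).
\]
Thus $Z_N(h)$ is $N^{2/3}$ times the change in the score when the index is
shifted by $\delta h$. Split it as $Z_N=\mu_N+W_N$, where
$\mu_N(h)\equiv EZ_N(h)$ for each nonrandom $h$. The shifts we need are
\[
\ell_t\equiv\wt w't,\qquad
\cH_r\equiv\{\ell_t+e(x):|t|\le r,\ \|e\|_\alpha\le r\}=r\cH_1 .
\]
By C6 and C10, there is a constant $A$ such that $\|h\|\le Ar$ on $\cH_r$.

\begin{lemma}[Mean]\label{lem:mean}
If $|t|\le r$ and $\|e\|_\alpha\le r$, then
$|\mu_N(\ell_t+e)+t'Vt|\lesssim r\|e\|+\delta r^3$.
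\end{lemma}

\begin{proof}
We have $\pi(u,\xi)=F_\varepsilon(u|z,x)$ and $f(u|\xi)=g_1(z_1|\xi)$ at
$z_1=z_1^*+\beta_{1,1}u$. By C7, both $f$ and
$\dot\pi\equiv\partial\pi/\partial u$ are bounded and Lipschitz in $u$,
uniformly over almost all $\xi$. By C2(c) and C3, for almost every $\xi$ we
have $F_\varepsilon(0|z,x)=1/2$ for almost all $z_1$, and hence for all $z_1$
by continuity. So $\pi(0,\xi)=1/2$, and for all $u$,
\[
|\tau(2\pi(u,\xi)-1)f(u|\xi)-2\kappa u|\lesssim u^2,\qquad
\kappa\equiv\tau\dot\pi(0,\xi)f(0|\xi).
\]
Integrating over $u$ given $\xi$, we obtain
\[
\mu_N(h)=\delta^{-2}E\int_{-\delta h}^0\tau(2\pi-1)f\,du
=-E[\kappa h^2]+O(\delta\|h\|^3).
\]
Take $h=\ell_t+e$. Then $\|h^2-\ell_t^2\|\lesssim r\|e\|$ and $\kappa$ is
bounded. Finally $E[\kappa\ell_t^2]=t'Vt$, because
$\dot\pi(0,\xi)=\beta_{1,1}p_1(z_1^*,\xi)$.
\end{proof}

The second lemma uses two standard facts.
\begin{itemize}
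\item[\textbf{F1.}] (Kolmogorov--Tikhomirov; van der Vaart and Wellner 1996,
Theorem 2.7.1.) The ball $\{e:\|e\|_\alpha\le1\}$ has, for the supremum norm
on $\cX$, an $\eta$-net whose log cardinality is
$\lesssim\eta^{-q/\alpha}$. If $\cX$ has empty interior, the theorem is
applied in its affine hull.
\item[\textbf{F2.}] (Bernstein's inequality for a finite class; van der Vaart
1998, Lemma 19.33.) Let $\cF$ be a finite class of functions with
$|\phi|\le1$ and $E\phi^2\le v$, and let $\log(1+\#\cF)\le L$. With $\phi_i$
the value of $\phi$ at observation $i$,
\[
E\max_{\phi\in\cF}\Big|\sum_{i=1}^N(\phi_i-E\phi)\Big|
\lesssim\sqrt{NvL}+L .
\]
\end{itemize}

\begin{lemma}[Fluctuations]\label{lem:noise}
For $r\ge1$, integers $j\ge0$ and $N\ge8^j$,
\[
E\sup\big\{|W_N(h)-W_N(g)|:h,g\in\cH_r,\ \|h-g\|\le Ar2^{-j}\big\}
\lesssim\sqrt r\,2^{-j(1-\rho)/2}.
\]
\end{lemma}

\begin{proof}
Put $\eta_n\equiv Ar2^{-n}$ and $\omega_n\equiv\sqrt r\,2^{-n(1-\rho)/2}$.
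Let $J$ be the largest integer with $2^{J(1+\rho)}\le r/\delta^2$. Then
$J\ge j$, since $4^j\le\delta^{-2}$, and
\begin{equation}\label{stop}
\delta2^{n\rho}\le\omega_n\quad(n\le J),\qquad
\eta_J/\delta\le2A\omega_J .
\end{equation}
A grid for $t$ and F1, both scaled by $r$, give an $\eta_n$-net $\cN_n$ of
$\cH_r$ with $\log\#\cN_n\lesssim2^{n\rho}$. For $h\in\cH_r$, choose
$h_n\in\cN_n$ with $\|h-h_n\|\le\eta_n$. Let $\cF_n$ consist of the functions
\[
m_a-m_c\qquad\text{and}\qquad
I_{n,a}\equiv\tau1\{|u+\delta a|\le\delta\eta_n\},
\]
where $a\in\cN_n$, $c\in\cN_n\cup\cN_{n+1}$ and $\|a-c\|\le3\eta_n$. Each
$\phi\in\cF_n$ has $|\phi|\le1$ and, given $\xi$, vanishes for $u$ outside an
interval of length $3\delta\eta_n$. Hence
$E\phi^2\le3\overline B\delta\eta_n$. By F2, \eqref{stop} and $N\delta^3=1$,
the variable $M_n\equiv\max_{\phi\in\cF_n}\delta|\sum_i(\phi_i-E\phi)|$
satisfies
\[
EM_n\lesssim\sqrt{\eta_n2^{n\rho}}+\delta2^{n\rho}\lesssim\omega_n
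\qquad(0\le n\le J).
\]

Now pass from $h$ to $g$ along the chain
$h,h_J,\dots,h_j,g_j,\dots,g_J,g$. A step between levels $n$ and $n+1$
changes $W_N$ by at most $M_n$. The middle step changes it by at most $M_j$,
since $\|h_j-g_j\|\le3\eta_j$. For the first step, observe that
$|m_h-m_{h_J}|\le I\equiv I_{J,h_J}$. Therefore
\[
|W_N(h)-W_N(h_J)|\le\delta\sum_{i=1}^N(I_i+EI)
\le M_J+2N\delta\,EI\le M_J+4\overline B\eta_J/\delta ,
\]
and the same bound holds for the last step. The supremum in the lemma is thus
at most $3\sum_{n=j}^JM_n+8\overline B\eta_J/\delta$. Its expectation is
$\lesssim\sum_{n\ge j}\omega_n\lesssim\omega_j$, because $\rho<1$.
\end{proof}

\section{Proof of the Cube Root Rate}

Let $D_N\equiv\{t:\wt\beta+\delta t\in\Upsilon\}$. For $t\in D_N$, put
\[
b(t)\equiv(\beta_{1,1},\wt\beta+\delta t),\qquad
e_t\equiv\delta^{-1}(\wh G-G)'b_2(t).
\]
The estimated index at $b(t)$ is exactly $u+\delta(\ell_t+e_t)$, so
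\begin{equation}\label{shift}
N^{2/3}\big[S_N(b(t),\wh G)-S_N(\beta,G)\big]=Z_N(\ell_t+e_t).
\end{equation}
By the Cauchy--Schwarz inequality and C11, for all $t\in D_N$,
\begin{equation}\label{R}
\|e_t\|\le\|e_t\|_\alpha\le
R_N\equiv K\delta^{-1}\|\wh G-G\|_{\alpha,p}=O_p(1).
\end{equation}
Let $\wh t$ be $\delta^{-1}(\wh\beta-\beta)$ with its first coordinate
removed.

\begin{proof}[Proof of Theorem \ref{th:2}]
In the proof of Lemma \ref{lem:mean} we saw that $\pi(0,\xi)=1/2$, so $\xi$
is informative when $\kappa\ne0$. Also $E[\kappa\ell_t^2]=t'Vt>0$ for
$t\ne0$. Hence \eqref{id} holds without the conventions of Section 3, and
$\wh\beta$ is consistent by Appendix \ref{app:A}. It follows that
$\delta\wh t=o_p(1)$ and that, with probability tending to one,
$\wh\beta=b(\wh t)$ and $\wh t$ maximizes \eqref{shift} over $D_N$. We work
on this event.

Lemma \ref{lem:noise} with $j=0$ and $g=0$ gives
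\begin{equation}\label{coarse}
E\sup_{\cH_r}|W_N|\lesssim\sqrt r\qquad(r\ge1).
\end{equation}
So $U_N\equiv\sum_{n\ge0}2^{-n}\sup_{\cH_{2^n}}|W_N|$ has bounded mean, and
\begin{equation}\label{linear}
\sup_{\cH_r}|W_N|\le2rU_N\qquad\text{for all }r\ge1\text{ simultaneously}.
\end{equation}
Take $r=1+|\wh t|+R_N$. Both $\ell_{\wh t}+e_{\wh t}$ and $e_0$ belong to
$\cH_r$, and $Z_N(\ell_{\wh t}+e_{\wh t})\ge Z_N(e_0)$. Applying Lemma
\ref{lem:mean} and \eqref{linear} to each side, and then C9, we get
\[
|\wh t|^2\lesssim\wh t\,'V\wh t\lesssim r(R_N+U_N)+\delta r^3 .
\]
Since $r^2\le2|\wh t|^2+2r(1+R_N)$, dividing by $r$ yields
\[
r\lesssim1+R_N+U_N+(\delta r)\,r .
\]
Here $R_N+U_N=O_p(1)$ and $\delta r=o_p(1)$. Therefore $r=O_p(1)$, and so
$\wh t=O_p(1)$.
\end{proof}

\section{Proof of the Limit Distribution}

We use three general facts about processes indexed by Euclidean space. Weak
convergence is with respect to the supremum norm.
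\begin{itemize}
\item[\textbf{F3.}] (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.7
and Addendum 1.5.8.) If processes with bounded paths on a compact set are
asymptotically equicontinuous in probability and their finite dimensional
laws converge, then they converge weakly to a process with continuous paths.
\item[\textbf{F4.}] (Kim and Pollard 1990, Lemma 2.6.) A Gaussian process $Z$
with continuous paths and $\Var[Z(s)-Z(t)]>0$ for $s\ne t$ almost surely has
at most one maximizer.
\item[\textbf{F5.}] (van der Vaart and Wellner 1996, Theorem 3.2.2.) Suppose
that $Q_N$ converges weakly on every compact set to a process $Q$ that almost
surely is continuous and has a unique maximizer. If $\theta_N=O_p(1)$ and
$Q_N(\theta_N)\ge\sup Q_N-o_p(1)$, then $\theta_N$ converges in distribution
to that maximizer.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:3}]
Fix $r\ge1$. By C1, $D_N$ contains the ball $\{|t|\le r\}$ for large $N$.
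Letting $N\to\infty$ and then $j\to\infty$ in Lemma \ref{lem:noise} shows
that $W_N$ is asymptotically equicontinuous on $(\cH_r,\|\cdot\|)$. In
\eqref{R} we now have $R_N=o_p(1)$. Together with Lemma \ref{lem:mean}, this
gives, uniformly in $|t|\le r$,
\begin{equation}\label{same}
\begin{aligned}
Z_N(\ell_t+e_t)&=W_N(\ell_t)-t'Vt+o_p(1),\\
Z_N(\ell_t)&=W_N(\ell_t)-t'Vt+o(1).
\end{aligned}
\end{equation}

We next find the limit of $W_N(\ell_t)$. The function
$|m_{\ell_s}-m_{\ell_t}|$ is the indicator that $\tau=1$ and $u$ lies between
$-\delta\ell_s$ and $-\delta\ell_t$. As $f$ is Lipschitz in $u$, its mean is
$\delta\sigma^2(s-t)+O(\delta^2)$. Hence
\[
\Var[W_N(\ell_s)-W_N(\ell_t)]
=\delta^{-1}\Var(m_{\ell_s}-m_{\ell_t})\longrightarrow\sigma^2(s-t).
\]
Since $W_N(0)=0$, the covariances converge too. The summands of $W_N$ are
bounded by $2\delta$, so Lindeberg's theorem gives Gaussian finite
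dimensional limits. Equicontinuity in $t$ follows from that on $\cH_r$,
because $\|\ell_s-\ell_t\|\le A|s-t|$. By F3, $t\mapsto W_N(\ell_t)$
converges weakly on every ball to a process $W$ as in the statement.

Let $Z(t)\equiv W(t)-t'Vt$. By the portmanteau theorem, \eqref{coarse}
implies $E\sup_{|t|\le r}|W(t)|\lesssim\sqrt r$. The dyadic sum used for
\eqref{linear} then shows that, almost surely, $W$ grows at most linearly. So
$Z(t)\to-\infty$ as $|t|\to\infty$, and $Z$ attains its maximum. For $t\ne0$
we have $\sigma^2(t)>0$, since otherwise $\tau g_1(z_1^*|\xi)\wt w't=0$
almost surely and $t'Vt=0$. By F4, the maximizer $T$ is unique.

Finally, define $\wh t_G$ from $\wh\beta_G$ as $\wh t$ was defined from
$\wh\beta$. Apply Theorem \ref{th:2} to $\wh G$, and again with $G$ in place
of $\wh G$. It shows that $(\wh t,\wh t_G)=O_p(1)$ and that, with probability
tending to one, both estimators have first coordinate $\beta_{1,1}$. On that
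event $(\wh t,\wh t_G)$ maximizes
\[
Q_N(s,t)\equiv Z_N(\ell_s+e_s)+Z_N(\ell_t),\qquad(s,t)\in D_N\times D_N .
\]
Outside $D_N\times D_N$, set $Q_N$ equal to its lower bound $-2N^{2/3}$. By
\eqref{same}, $Q_N$ converges weakly on compact sets to $Z(s)+Z(t)$, whose
only maximizer is $(T,T)$. By F5, $(\wh t,\wh t_G)$ converges in distribution
to $(T,T)$. Thus both $\wh t$ and $\wh t_G$ converge in distribution to $T$,
and $\wh t-\wh t_G=o_p(1)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AM} Ahn, H. and C. F. Manski (1993). Distribution theory for the
analysis of binary choice under uncertainty with nonparametric estimation of
expectations. \emph{Journal of Econometrics} 56, 291--321.

\bibitem{BM} Birg\'e, L. and P. Massart (1993). Rates of convergence for
minimum contrast estimators. \emph{Probability Theory and Related Fields} 97,
113--150.

\bibitem{CLS13} Chen, L.-Y., S. Lee and M. J. Sung (2013). Maximum score
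estimation of preference parameters for a binary choice model under
uncertainty. arXiv:1304.5747, version dated 1 December 2013.

\bibitem{CLS14} Chen, L.-Y., S. Lee and M. J. Sung (2014). Maximum score
estimation with nonparametrically generated regressors. \emph{Econometrics
Journal} 17, 271--300.

\bibitem{DVK} Delsol, L. and I. Van Keilegom (2020). Semiparametric
M-estimation with non-smooth criterion functions. \emph{Annals of the
Institute of Statistical Mathematics} 72, 577--605.

\bibitem{D74} Dudley, R. M. (1974). Metric entropy of some classes of sets
with differentiable boundaries. \emph{Journal of Approximation Theory} 10,
227--236.

\bibitem{D78} Dudley, R. M. (1978). Central limit theorems for empirical
measures. \emph{Annals of Probability} 6, 899--929.

\bibitem{GX} Gao, W. Y. and S. Xu (2022). Two-stage maximum score estimator.
arXiv:2009.02854.

\bibitem{KP} Kim, J. and D. Pollard (1990). Cube root asymptotics.
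\emph{Annals of Statistics} 18, 191--219.

\bibitem{LP} Lee, S. M. S. and M. C. Pun (2006). On $m$ out of $n$
bootstrapping for nonstandard M-estimation with nuisance parameters.
\emph{Journal of the American Statistical Association} 101, 1185--1197.

\bibitem{MT} Mammen, E. and A. B. Tsybakov (1999). Smooth discrimination
analysis. \emph{Annals of Statistics} 27, 1808--1829.

\bibitem{M75} Manski, C. F. (1975). Maximum score estimation of the
stochastic utility model of choice. \emph{Journal of Econometrics} 3,
205--228.

\bibitem{M85} Manski, C. F. (1985). Semiparametric analysis of discrete
response: asymptotic properties of the maximum score estimator.
\emph{Journal of Econometrics} 27, 313--333.

\bibitem{SO} Seo, M. H. and T. Otsu (2018). Local M-estimation with
discontinuous criterion for dependent and limited observations. \emph{Annals
of Statistics} 46, 344--369.

\bibitem{V} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}.
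Cambridge University Press.

\bibitem{VW96} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak
Convergence and Empirical Processes}. Springer.

\bibitem{VW07} van der Vaart, A. W. and J. A. Wellner (2007). Empirical
processes indexed by estimated functions. \emph{IMS Lecture Notes--Monograph
Series} 55, 234--252.

\bibitem{W} Wald, A. (1949). Note on the consistency of the maximum
likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

\end{thebibliography}

\end{document}
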